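# The Right-Hand-Side Threshold for Online Linear Programming with Signed Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how large the right-hand side of an online linear program (LP) must be when columns can both consume and supply resources. Suppose there are $m$ constraints, $n$ columns in random order with entries in $[-1,1]$, and capacities of at least $B$. For non-negative data, a competitive ratio of $1-\epsilon$ is known to become achievable at $B=\Theta(\log m/\epsilon^2)$. For general signed data, existing guarantees need $B$ to grow with $n$. We show that $B=O(\sqrt{m\log m}/\epsilon^2)$ suffices for every $n$ and arbitrary real rewards, and that $B=\Omega(\sqrt m/\epsilon^2)$ is necessary, even in a market of pure buyers and pure sellers. Our algorithm never violates a constraint. A binary version also has a guarantee independent of $n$, and it meets the same bound when $\epsilon\le1/m$ or $n\le(2m)^{1/\epsilon^2}$. The main tool is an acceptance rule that keeps one compactly supported density exactly stationary under mean-zero steps that need not be symmetric.

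## 1 Introduction

In this paper, we study the online version of the linear program

$$
R_n^*=\max\ \sum_{j=1}^n r_jx_j\quad\text{s.t.}\quad\sum_{j=1}^n a_jx_j\le b,\qquad 0\le x_j\le1, \tag{LP}
$$

and of its binary restriction. Here $r_j\in\mathbb R$, $a_j\in[-1,1]^m$, and $B=\min_i b_i>0$. The columns arrive in random order, and each variable must be fixed when its column arrives.

Li, Sun and Ye (2020) depart from the earlier work on this model in two ways. They admit negative data, so that the model covers double auctions. They also set aside the question of the smallest workable right-hand side, and take $b$ proportional to $n$. We ask whether the first change forces the second: **how large must $B$ be when the columns are signed?** In a market, this is the initial stock an intermediary needs to collect nearly the optimal profit without ever running short.

There is a reason to expect a dependence on $n$. In a packing LP, a feasible solution moves at most $b_i$ units of resource $i$, so sampling fluctuations have order $\sqrt{b_i}$. With signed columns, it may buy and sell on the order of $n$ units. The fluctuations then have order $\sqrt n$, and no fixed safety margin absorbs them. Moreover, the optimum may be a small difference between large revenues and large costs, so dropping even a few trades can destroy it.

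From the viewpoint of **online LP**, we show that the horizon nevertheless plays no role. Negative entries instead raise the dependence on $m$ from logarithmic to a square root. From the viewpoint of **integer LP**, binary decisions cost at most an additive term of lower order in $1/\epsilon$. The table gives the size of $B$ for a ratio of $1-\epsilon$, up to absolute constants, for $m\ge2$ and small $\epsilon$.

| Data and decisions | Necessary | Sufficient |
|---|---|---|
| Non-negative (known) | $\log m/\epsilon^2$ | $\log m/\epsilon^2$ |
| Signed, fractional (Theorems 1, 3) | $\sqrt m/\epsilon^2$ | $\sqrt{m\log m}/\epsilon^2$ |
| Signed, binary (Theorems 2, 3) | $\sqrt m/\epsilon^2$ | $\sqrt{m\log m}/\epsilon^2+\min\{(m/\epsilon)^{5/4},\sqrt{m\log(mn)}/\epsilon\}$ |

### 1.1 Related Literature

For packing LPs, Agrawal, Wang and Ye (2014) proved the $\log m/\epsilon^2$ lower bound. Molinaro and Ravi (2014) obtained a sufficient condition free of $n$. Kesselheim et al. (2014), Gupta and Molinaro (2016), and Agrawal and Devanur (2015) matched the lower bound. We use the primal-beats-dual idea of Kesselheim et al., which reads a tentative decision from the LP on the columns seen so far.

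For general signed columns, the guarantees we know are additive and depend on the horizon. Li, Sun and Ye (2020) and Gao et al. (2023) bound regret and violation in terms of $n$ and $B/n$. Chen et al. (2026) allow zero initial stock, but assume outside replenishment at a positive mean rate. Chiefari, Stradi and Marchesi (2026) give an always feasible algorithm for i.i.d. signed consumption and rewards in $[0,1]$. Without free replenishment, their regret bound is $O(mn^{3/2}/B)$, which is vacuous for $B\le m\sqrt n$. We know of no earlier $(1-\epsilon)$ guarantee for (LP) under a condition free of $n$, and no earlier separation between its threshold and that of packing.

Online trading has also been studied in other models. Koutsoupias and Lazos (2018) treat a single good in random order. Azar et al. (2025) obtain logarithmic ratios for bundles in adversarial order. Aggarwal et al. (2026) treat a single asset with known distributions, and their large-capacity analysis also exploits the stabilization of the inventory level.

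The closest technique is that of Smirnov and Vershynin (2026). They confine a symmetric random walk to a convex body by a Metropolis rule, and bound the discarded fraction through the Fisher information of the stationary density. Related fixed-point walks appear in Liu, Sah and Sawhney (2022) and Altschuler and Tikhomirov (2026). We borrow the idea of a stationary auxiliary state. Our steps, however, only have mean zero, and a step may have no available reverse, so we need different rules. Making the law of an algorithm's state independent of the arrived set is a device used by Ezra et al. (2022) for secretary matching.

## 2 Linear Program and Main Algorithm

### 2.1 Assumptions and Performance Measures

**Assumption 1 (Random Permutation).** The pairs $(r_j,a_j)\in\mathbb R\times[-1,1]^m$ are fixed in advance. They arrive in a uniformly random order $J_1,\dots,J_n$. The algorithm knows $n$ and $b$.

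Write $x_t$ for the decision at time $t$, and put $R_n=\sum_t r_{J_t}x_t$ and $S_t=\{J_1,\dots,J_t\}$. An algorithm is *feasible* if, with probability one,

$$\sum_{\tau\le t}a_{J_\tau}x_\tau\le b\quad\text{for all }t.$$

It is *$(1-\epsilon)$-competitive* if $\mathbb E R_n\ge(1-\epsilon)R_n^*$ on every instance. Our guarantees also cover i.i.d. input, by conditioning on the multiset of columns. Throughout,

$$K=\sqrt{m\ln(2m+2)}.$$

For a nonempty $S\subseteq[n]$ and a vector $d\ge0$, define the scaled LP

$$
V(S,d)=\max\Big\{\frac1{|S|}\sum_{j\in S}r_jy_j:\ \frac1{|S|}\sum_{j\in S}a_jy_j\le d,\ \ y\in[0,1]^S\Big\}.
$$

Then $V([n],b/n)=R_n^*/n$. Scaling a solution shows that

$$V(S,\gamma d)\ge\gamma V(S,d)\ge0\qquad(0\le\gamma\le1).\tag{1}$$

### 2.2 Thinning Rules

For $s>0$, let $\rho=\rho_s$ be the probability density proportional to $\prod_{i=1}^m(s^2-w_i^2)^4$ on the cube $(-s,s)^m$, and zero elsewhere.

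A *balanced family* consists of at most $m+1$ vectors $v_\ell\in[-1,1]^m$ and positive probabilities $\mu_\ell$ with $\sum_\ell\mu_\ell=1$ and $\sum_\ell\mu_\ell v_\ell=0$.

**Definition 1.** An *$(s,\delta)$ thinning rule* assigns to each balanced family a possibly randomized map $(w,\ell)\mapsto\theta\in[0,1]$. For independent $W\sim\rho_s$ and $\ell\sim\mu$, it must satisfy:

- (T1) $W+\theta v_\ell$ has density $\rho_s$.
- (T2) $\mathbb E[\theta\mid\ell]$ does not depend on $\ell$, and is at least $1-\delta$.

**Proposition 1.** *For every $m\ge1$ and $s>0$, there exist*

*(a) a thinning rule with $\delta=68K/s$;*

*(b) a thinning rule with $\theta\in\{0,1\}$ and $\delta=O(K/s+m^5/s^4)$.*

*Proof.* See Sections A1–A3.

Two features matter. The density is the same for all families, which will let the algorithm switch to a new LP at every arrival. Also, all members of a family are thinned by the same factor, so revenues and costs shrink together.

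### 2.3 Main Algorithm

The following procedure takes a set $S$, a vector $d\ge0$, a current column $J\in S$, and a state $w$.

> **Procedure Step$(S,d,J,w)$**
>
> 1. Find an optimal solution $y$ of $V(S,d)$. Put $\bar a=|S|^{-1}\sum_{j\in S}a_jy_j$.
> 2. On pairs $(j,z)\in S\times\{0,1\}$, define
> $$\mu_{(j,1)}=\frac{y_j}{|S|},\qquad \mu_{(j,0)}=\frac{1-y_j}{|S|},\qquad v_{(j,z)}=\frac{za_j-\bar a}{2}.$$
> Write $\mu=\sum_q\beta_q\mu^q$ as a convex combination of balanced families.
> 3. Draw $z\sim\mathrm{Bernoulli}(y_J)$ and put $\ell=(J,z)$. Draw $q$ with probability $\beta_q\mu^q_\ell/\mu_\ell$.
> 4. Obtain $\theta$ from the thinning rule for $\mu^q$ at $(w,\ell)$. Return $x=\theta z$ and $w'=w+\theta v_\ell$.

The decomposition in line 2 exists. Indeed, $\mu$ belongs to the polytope $\{\nu\ge0:\sum\nu_\ell=1,\ \sum\nu_\ell v_\ell=0\}$, whose vertices have at most $m+1$ nonzero entries.

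The choices in lines 1 and 2 must not depend on the arrival order. To ensure this, give each arrival an independent uniform tag, sort $S$ by tag, and use a deterministic convention. The assignment of tags to columns is independent of the arrival order, and we condition on it throughout.

> **Algorithm 1: Stationary Thinning Algorithm**
>
> 1. Input: $n$, $b$, and an $(s,\delta)$ thinning rule with $4s\le B$.
> 2. Set $d=(1-4s/B)\,b/n$ and draw $W_0\sim\rho_s$.
> 3. For $t=1,\dots,n$, set $(x_t,W_t)=\mathrm{Step}(S_t,d,J_t,W_{t-1})$.

## 3 Algorithm Analyses

### 3.1 Online Linear Program

We begin with a single call of the procedure.

**Lemma 1.** *Let $J$ be uniform on $S$, let $W\sim\rho$ be independent of $J$, and put $(x,W')=\mathrm{Step}(S,d,J,W)$. Then $W'\sim\rho$, and*

$$a_Jx\le d+2(W'-W),\qquad \mathbb E[r_Jx]\ge(1-\delta)^+\,V(S,d).$$

*Proof.* See Section A4.

In a random order, the past ordinarily carries information about which member of $S_t$ comes last. Exact stationarity removes this information from the state.

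**Lemma 2.** *In Algorithm 1, conditionally on $S_t$, the state $W_{t-1}$ has density $\rho$ and is independent of $J_t$. Conditionally on $S_t$, the state $W_t$ also has density $\rho$.*

*Proof.* See Section A4.

It remains to compare the sampled LP with the full one. Restricting the offline optimum to a sample does not work, because the restriction may violate the constraints by order $\sqrt n$. Instead, we use the thinning rule a second time, in the analysis only.

**Proposition 2.** *For $1\le t\le n$,*

$$\mathbb E\,V(S_t,b/n)\ge\Big(1-72\sqrt{\frac{Kn}{tB}}\Big)\frac{R_n^*}{n}.$$

*Proof.* See Section A5.

**Theorem 1.** *Under Assumption 1, Algorithm 1 is feasible and satisfies*

$$\mathbb E R_n\ge\Big(1-\delta-\frac{4s}B-144\sqrt{K/B}\Big)R_n^*.\tag{2}$$

*Consequently, for all $m$, $n$ and $b$, there is a feasible online algorithm with*

$$\mathbb E R_n\ge\Big(1-216\,\frac{(m\ln(2m+2))^{1/4}}{\sqrt B}\Big)R_n^*.$$

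*Proof.* See Section A6.

The theorem needs no bound on the rewards, no general position assumption, and no lower bound on $B/n$.

### 3.2 Binary Integer Linear Program

**Theorem 2.** *Under Assumption 1, there is a feasible online algorithm with $x_t\in\{0,1\}$ such that, for an absolute constant $C$,*

$$
\mathbb E R_n\ge\Big(1-C\sqrt{\frac KB}-C\min\Big\{\frac m{B^{4/5}},\ \frac{\sqrt{m\ln(2mn)}}B\Big\}\Big)R_n^*.
$$

*Proof.* See Section A7.

The benchmark is still the fractional optimum. The first term in the minimum comes from the binary thinning rule and holds uniformly in $n$. The second comes from rounding the fractional algorithm online.

## 4 Lower Bound

Call a column a *buyer* if $a_j\in\{0,1\}^m$ and $r_j\ge0$, and a *seller* if $a_j\in\{0,-1\}^m$ and $r_j\le0$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $m\ge2$, let $B\ge1$ be an integer, and let $b=B\mathbf 1$. For every online algorithm whose final fractional solution is almost surely feasible, there is an instance consisting of buyers and sellers with $R_n^*>0$ and*

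$$\mathbb E R_n\le\Big(1-c\min\Big\{1,\frac{m^{1/4}}{\sqrt B}\Big\}\Big)R_n^*.$$

*The optimum of this instance is attained by a binary solution.*

*Proof.* See Section A8.

The idea is that $m$ signed constraints of capacity $B$ can enforce order $m$ separate selection problems, each of capacity about $B/\sqrt m$. Each of these loses a fraction proportional to the inverse square root of its capacity.

## 5 Algorithm Discussion

**Multi-dimensional decisions.** Suppose each arrival offers several options, of which at most one may be taken. Let $z$ in Procedure Step range over these options and the null option, with the probabilities given by the scaled LP. The proofs in Sections A4–A6 then apply option by option. Hence Theorem 1 and the $n$-independent bound of Theorem 2 hold with no dependence on the number of options.

**Computation.** Each arrival requires one LP and one decomposition into vertices. The fractional rule then solves a monotone equation in one variable. The binary rule uses an explicit integral in at most $m$ variables, and we make no running-time claim for it.

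**Remaining gaps.** Our bounds on the fractional threshold differ by a factor of $\sqrt{\log m}$. We also do not know whether the extra term for binary decisions is needed when $\epsilon>1/m$ and $n$ is very large.

## Appendix

### A1 Estimates for the Stationary Density

Fix a balanced family and put $M=m+1$. For $w$ in the open cube, define

$$\Delta_i(w)=s-|w_i|,\quad \psi=\nabla\ln\rho,\quad \lambda=\max_\ell|v_\ell^\top\psi|,\quad Q=\sum_i\Delta_i^{-2}.$$

Since $\psi_i(w)=4/(s+w_i)-4/(s-w_i)$, the density is log-concave, and

$$|\psi_i|\le4/\Delta_i,\qquad|\partial_i\psi_i|\le8/\Delta_i^2.\tag{3}$$

For $W\sim\rho$, each $W_i/s$ has density $\frac{315}{256}(1-u^2)^4$ on $(-1,1)$. Therefore

$$\mathbb E\Delta_i^{-4}=\frac{315}{128s^4}\int_0^1(1+u)^4du\le\frac{16}{s^4},\qquad \mathbb EQ\le\frac{4m}{s^2},\qquad\mathbb E\psi_i^2\le\frac{64}{s^2}.\tag{4}$$

The variables $\psi_i(W)$ are independent and symmetric. Given their absolute values, each of the at most $2M$ variables $\pm v_\ell^\top\psi$ is a Rademacher sum whose coefficient vector has norm at most $\|\psi\|_2$. By Massart's lemma, their maximum has conditional expectation at most $\sqrt{2\ln(2M)}\,\|\psi\|_2$. Thus

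$$\mathbb E\lambda\le\sqrt{2\ln(2M)}\cdot 8\sqrt m/s\le12K/s.\tag{5}$$

### A2 Proof of Proposition 1(a)

Put $h=(1-4\lambda-100Q)^+$ in the open cube and $h=0$ outside it, and let $g=\rho h$. Wherever $h>0$, we have $\lambda<1/4$, $Q<1/100$, and $\Delta_i>10$ for all $i$. So $g$ has compact support in the open cube and is Lipschitz.

We will move mass across each point $w$ at the same rate $g(w)$ in every direction $v=v_\ell$. This requires two inequalities.

**Slope.** Differentiate along any line with direction $v$. By (3), almost everywhere on the part of the line where $h>0$,

$$|\partial_v\lambda|\le8Q\le0.08,\qquad|\partial_vQ|\le2\sum_i\Delta_i^{-3}\le0.002.$$

Where $g=0$, its derivative vanishes whenever it exists, since $g\ge0$. Hence, almost everywhere on the line,

$$|\partial_vg|\le(0.25+0.32+0.2)\rho\le0.8\rho.\tag{6}$$

**Capacity.** Let $h(w)>0$ and $\tau\in[0,1]$. Then $\Delta_i(w-\tau v)\ge0.9\Delta_i(w)$. Taylor's formula and (3) give

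$$\ln\rho(w-\tau v)\ge\ln\rho(w)-\lambda(w)-5Q(w).$$

Since $e^{-\lambda-5Q}\ge h$, it follows that for every $w$,

$$g(w)\le\int_0^1\rho(w-\tau v)\,d\tau.\tag{7}$$

**The rule.** If $v=0$, take $\theta=h(w)$. Otherwise, consider a line $\{w_0+uv\}$ that meets the cube for $u$ in an open interval $I$. Define

$$F(u)=\int_{-\infty}^u\rho(w_0+\tau v)\,d\tau,\qquad G(u)=F(u)-g(w_0+uv).$$

By (6), $G$ is continuous and strictly increasing on $I$. It agrees with $F$ outside a compact subset of $I$. So $T=G^{-1}\circ F$ maps $I$ onto itself and carries the measure $dF$ to $dG$.

By (7), $G(u)\le F(u)\le G(u+1)$, and therefore $u\le T(u)\le u+1$. At the point $w=w_0+uv$, take $\theta=T(u)-u$. This does not depend on the choice of $w_0$ on the line.

**Verification.** By Fubini's theorem, given $\ell$, the point $W+\theta v_\ell$ has density $\rho-v_\ell^\top\nabla g$. Here $\nabla g$ exists almost everywhere because $g$ is Lipschitz. Averaging over $\ell$ and using $\sum\mu_\ell v_\ell=0$ proves (T1).

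On each line,

$$\int(T(u)-u)\,dF=\int u\,dG-\int u\,dF=\int(F-G)\,du=\int g(w_0+uv)\,du.$$

Hence $\mathbb E[\theta\mid\ell]=\int g=\mathbb Eh(W)$ for every $\ell$, including those with $v_\ell=0$. By (4), (5) and $m\le K^2$,

$$1-\mathbb Eh(W)\le48K/s+(20K/s)^2.$$

If $20K/s\le1$, this is at most $68K/s$. Otherwise $68K/s>1$, and the bound in (T2) is trivial. ∎

### A3 Proof of Proposition 1(b)

In the open cube, define

$$\Gamma=\sum_\ell(v_\ell^\top\psi)^2,\qquad \Xi=M^4\sum_i\Delta_i^{-4},\qquad h=(1-\lambda-\Gamma-8MQ-22\,\Xi)^+.$$

Put $h=0$ outside the cube and $g=\rho h$. Again $g$ is Lipschitz, with compact support in the open cube. Let the $U_\ell$ be independent and uniform on $[-\frac12,\frac12]$, and set

$$Y_\ell=\frac{v_\ell}2+\sum_{\ell'\ne\ell}U_{\ell'}v_{\ell'},\qquad f_\ell(w)=\mathbb E\,g(w+Y_\ell).$$

The rule takes $\theta=1$ with probability $f_\ell(w)/\rho(w)$, and $\theta=0$ otherwise.

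**The rule is well defined.** We show that $f_\ell\le\rho$ everywhere. Note that $\|Y_\ell\|_\infty\le M/2$. Suppose that $u=w+y$ with $\|y\|_\infty\le M/2$ and $h(u)>0$.

Then $\Xi(u)<1$, so $\Delta_i(u)>M$ for all $i$. The segment from $u$ to $w$ therefore lies in the cube, and $\Delta_i\ge\Delta_i(u)/2$ on it. In particular, $f_\ell$ vanishes outside the cube.

By (3), $|\psi_i(w)-\psi_i(u)|\le16M/\Delta_i(u)^2$. Consequently

$$\lambda(w)\le\lambda(u)+16MQ(u),\qquad\Gamma(w)\le2\Gamma(u)+512M^3Q(u)^2.$$

The Cauchy–Schwarz inequality gives $M^3Q^2\le\Xi$. Thus

$$P(w):=\frac{\lambda(w)}2+\frac{\Gamma(w)}{24}\le1-h(u),$$

and so $h(u)\le e^{-P(w)}$. Log-concavity gives $\rho(u)\le\rho(w)e^{\psi(w)^\top y}$. Hence, for every $w$ in the cube and every $\|y\|_\infty\le M/2$,

$$g(w+y)\le\rho(w)\exp\big(\psi(w)^\top y-P(w)\big).$$

Finally, $\mathbb Ee^{\tau U_\ell}=\frac{\sinh(\tau/2)}{\tau/2}\le e^{\tau^2/24}$ for real $\tau$. This gives $\mathbb Ee^{\psi(w)^\top Y_\ell}\le e^{P(w)}$, and so $f_\ell(w)\le\rho(w)$.

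**Stationarity.** We use the differentiation formula for box splines (de Boor, Höllig and Riemenschneider 1993). The function $\Phi(w)=\mathbb E\,g(w+\sum_\ell U_\ell v_\ell)$ is Lipschitz. Integrating first over $U_\ell$ and applying the fundamental theorem of calculus gives, for almost every $w$,

$$v_\ell^\top\nabla\Phi(w)=f_\ell(w)-f_\ell(w-v_\ell).$$

The density of $W+\theta v_\ell$ is therefore

$$\rho(w)-\sum_\ell\mu_\ell\big(f_\ell(w)-f_\ell(w-v_\ell)\big)=\rho(w)-\Big(\sum_\ell\mu_\ell v_\ell\Big)^{\!\top}\nabla\Phi(w)=\rho(w).$$

**Acceptance rate.** For every $\ell$, we have $\mathbb E[\theta\mid\ell]=\int f_\ell=\int g=\mathbb Eh(W)$. The $\psi_i(W)$ are independent and centered, so (4) gives $\mathbb E\Gamma\le64Mm/s^2$. Together with (4) and (5), this yields

$$1-\mathbb Eh(W)\le\frac{12K}s+\frac{96Mm}{s^2}+\frac{352M^4m}{s^4}.$$

Since $m^2/s^2=(\sqrt m/s)^{2/3}(m^5/s^4)^{1/3}\le K/s+m^5/s^4$, the right side is $O(K/s+m^5/s^4)$. ∎

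### A4 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The pair $(q,\ell)$ has law $\beta_q\mu^q_\ell$ and is independent of $W$. Applying (T1) conditionally on $q$ gives $W'\sim\rho$. Since $\bar a\le d$ and $d\ge0$,

$$a_Jx=\theta\bar a+2\theta v_\ell\le d+2(W'-W).$$

Let $\alpha_q\ge(1-\delta)^+$ be the common value in (T2) for the family $\mu^q$, and put $V_q=\sum_{j,z}\mu^q_{(j,z)}zr_j$. Then

$$\mathbb E[r_Jx]=\sum_q\beta_q\alpha_qV_q,\qquad\sum_q\beta_qV_q=V(S,d).$$

It suffices to show that $V_q\ge0$ whenever $\beta_q>0$. Let $p\ge0$ be an optimal dual price for $V(S,d)$. By complementary slackness, $p^\top\bar a=p^\top d$, and $r_j\ge p^\top a_j$ whenever $y_j>0$. The family $\mu^q$ is balanced, and its support lies within that of $\mu$. Hence

$$V_q\ge p^\top\sum_{j,z}\mu^q_{(j,z)}za_j=p^\top\bar a=p^\top d\ge0.\qquad∎$$

*Proof of Lemma 2.* We use induction, starting from $W_0\sim\rho$. The state $W_{t-1}$ is a function of $J_1,\dots,J_{t-1}$ and the randomness used before time $t$. Given $S_{t-1}$, these are independent of $J_t$.

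So the law of $W_{t-1}$ given $\{S_t=S,\ J_t=j\}$ equals its law given $\{S_{t-1}=S\setminus\{j\}\}$. By induction this law is $\rho$, whatever $j$ is. This proves the first claim. Given $S_t$, the index $J_t$ is uniform on $S_t$, so Lemma 1 gives the second. ∎

### A5 Proof of Proposition 2

Put $B'=tB/n$, $\eta=\sqrt{K/B'}$ and $s'=\eta B'$. By (1), we may assume that $72\eta<1$. Let $d'=(1-4\eta)b/n$, and take the rule of Proposition 1(a) with width $s'$. It has $\delta=68\eta$.

Draw indices $I_1,\dots,I_t$ independently and uniformly from $[n]$. Starting from an independent $W_0'\sim\rho_{s'}$, put

$$(x'_\tau,W'_\tau)=\mathrm{Step}([n],d',I_\tau,W'_{\tau-1}).$$

Lemma 1 applies at every step. Telescoping its first inequality, and using (1) with its second, we get

$$\sum_\tau a_{I_\tau}x'_\tau\le td'+4s'\mathbf1\le\frac tn b,\qquad \mathbb E\sum_\tau r_{I_\tau}x'_\tau\ge(1-72\eta)\frac tnR_n^*.\tag{8}$$

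We pass to sampling without replacement by an averaging argument in the spirit of Hoeffding (1963). Complete the set $\{I_1,\dots,I_t\}$ uniformly at random to a set $S$ of size $t$. By symmetry, $S$ has the same law as $S_t$. Also by symmetry, given $S$, each $j\in S$ occurs among the $I_\tau$ exactly once in expectation. Hence

$$y_j=\mathbb E\Big[\sum_{\tau:I_\tau=j}x'_\tau\ \Big|\ S\Big]\in[0,1]\qquad(j\in S).$$

The first inequality in (8) holds almost surely, so $y$ is feasible for $V(S,b/n)$. By the second, its expected objective value is at least $(1-72\eta)R_n^*/n$. ∎

### A6 Proof of Theorem 1

By Lemma 2, we may apply Lemma 1 at time $t$ conditionally on $S_t$. All states lie in $(-s,s)^m$ almost surely. So, for every $t$,

$$\sum_{\tau\le t}a_{J_\tau}x_\tau\le td+2(W_t-W_0)\le(1-4s/B)\,b+4s\mathbf1\le b.$$

Lemma 1 and (1) also give

$$\mathbb ER_n\ge(1-\delta)^+(1-4s/B)\sum_{t=1}^n\mathbb E\,V(S_t,b/n).$$

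By Proposition 2 and $\sum_{t\le n}t^{-1/2}\le2\sqrt n$, the last sum is at least $(1-144\sqrt{K/B})^+R_n^*$. This proves (2).

If $216\sqrt{K/B}\ge1$, the final claim holds for $x=0$. Otherwise, use Proposition 1(a) with $s=\sqrt{KB}\le B/4$. The loss in (2) is then $(68+4+144)\sqrt{K/B}$. ∎

### A7 Proof of Theorem 2

We give one algorithm for each term of the minimum. The better of the two can be chosen in advance from $m$, $n$ and $B$.

**The bound free of $n$.** Put $\eta=\sqrt{K/B}+mB^{-4/5}$. If $\eta>1/4$, output $x=0$. Otherwise, run Algorithm 1 with the binary rule and $s=\eta B$. Then $K/s\le\eta$ and $m^5/s^4\le\eta$, so the loss in (2) is $O(\eta)$.

**The bound by rounding.** We use the following theorem of Kulkarni, Reis and Rothvoss (2024). For each horizon, there is a randomized online algorithm that assigns signs to any fixed sequence of vectors of Euclidean norm at most one, so that every signed prefix sum is $10$-subgaussian. In particular, each coordinate $X$ of such a sum satisfies $\mathbb Ee^{X^2/100}\le2$. After multiplying all its signs by one independent fair sign, we may assume that each sign has mean zero.

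Let $s_0=C_0\sqrt{m\ln(2mn)}$ for a large absolute constant $C_0$. If $B\ge n$, accepting all positive rewards is feasible and optimal. If $B\le s_0$, the claim is trivial. So assume that $1\le s_0<B<n$.

Multiply the decisions of the algorithm of Theorem 1 by $1-s_0/B$. Every prefix then consumes at most $b-s_0\mathbf1$. We round these values one bit at a time, as in Lovász, Spencer and Vesztergombi (1986).

Put $k=\lceil\log_2n\rceil$. First round each value independently and without bias to an adjacent multiple of $2^{-k}$. Then pass it through levels $e=k,\dots,1$, each with its own independent copy of the signing algorithm:

- If the current value is an odd multiple of $2^{-e}$, feed $a_{J_t}/\sqrt m$ to copy $e$, and add $2^{-e}$ times the returned sign to the value.
- Otherwise, feed the zero vector and keep the value.

The result is binary and is computed online. The input of each copy is independent of that copy's randomness. So the rounding is unbiased, and the cited theorem applies to each copy conditionally on its input. Take a union bound over the $mnk$ choices of coordinate, time and level. With probability at least $1-n^{-2}$, the rounding changes every coordinate of every prefix sum by at most

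$$1+10\sqrt{m\ln(2mn^3k)}\le s_0.$$

To obtain almost sure feasibility, reject all columns from the first time a rounded decision would violate a constraint. This happens with probability at most $n^{-2}$, and it costs at most $\sum_jr_j^+$. Since $B\ge1$, each column alone is feasible, so $r_j^+\le R_n^*$. The expected cost is therefore at most $R_n^*/n\le R_n^*/B$. The total relative loss is at most $216\sqrt{K/B}+(s_0+1)/B$. ∎

### A8 Proof of Theorem 3

We combine the standard Hadamard lower bound from discrepancy theory with a selection problem of the kind used by Kleinberg (2005) and Agrawal, Wang and Ye (2014).

**The instance.** By the central limit theorem, there are an integer $N_0\ge1$ and a constant $c_0>0$ such that

$$\mathbb P\big(\mathrm{Bin}(N',\tfrac12)\ge N'/2+2\sqrt{N'}\big)\ge c_0\quad\text{for all }N'\ge N_0.\tag{9}$$

Let $k$ be the largest power of two with $2k\le m$, so that $k>m/4$. Let $H$ be a $k\times k$ Hadamard matrix with columns $H_\ell$. Put

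$$u_\ell=\Big(\frac{\mathbf1+H_\ell}2,\ \frac{\mathbf1-H_\ell}2,\ 0\Big)\in\{0,1\}^m,$$

$$N=\max\{N_0,\lceil B/\sqrt k\rceil\},\qquad\kappa=\lfloor\sqrt N\rfloor,\qquad\pi=2\sqrt k.$$

The instance has $B$ bulk buyers $(2\pi,\mathbf1)$. For each $\ell\in[k]$, it also has a group consisting of

- $N$ sellers $(-\pi,-u_\ell)$;
- $\kappa$ low buyers $(\pi+1,u_\ell)$;
- $2N$ slots, each independently filled with a high buyer $(\pi+2,u_\ell)$ or with $(0,0)$, with equal probabilities.

Let $D_\ell$ be the number of high buyers in group $\ell$.

**Separating the groups.** Consider any feasible solution. Let $f$ be the accepted amount of bulk buyers. Let $X_\ell$, $Y_\ell$ and $Z_\ell$ be the accepted amounts of high buyers, low buyers and sellers in group $\ell$, and put $z_\ell=X_\ell+Y_\ell-Z_\ell$. The first $2k$ constraints say that

$$2f+\sum_\ell z_\ell+\|Hz\|_\infty\le2B.$$

Since $H^\top H=kI$ and $Z_\ell\le N$,

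$$\pi\|Hz\|_\infty\ge2\|Hz\|_2=2\sqrt k\,\|z\|_2\ge2\|z\|_1\ge2\sum_\ell(X_\ell+Y_\ell-N)^+.$$

The objective equals $\pi(2f+\sum_\ell z_\ell)+\sum_\ell(2X_\ell+Y_\ell)$. Using the last two displays and $X_\ell\le D_\ell$, it is at most

$$2\pi B+\sum_\ell\min\{2D_\ell+Y_\ell,\ 2N-Y_\ell\}.\tag{10}$$

Over $Y_\ell\in[0,\kappa]$, each summand is maximized at $Y_\ell^*=\min\{\kappa,(N-D_\ell)^+\}$. The resulting maximum is attained by the binary solution with

$$f=B,\qquad X_\ell=\min\{D_\ell,N\},\qquad Y_\ell=Y_\ell^*,\qquad Z_\ell=X_\ell+Y_\ell.$$

So this maximum equals $R_n^*$, and $0<R_n^*\le4\sqrt kB+2kN\le6kN$. Subtracting (10) from it gives

$$R_n^*-R_n\ge\sum_\ell\Big(Y_\ell\,\mathbb 1\{D_\ell\ge N\}+(\kappa-Y_\ell)\,\mathbb 1\{D_\ell\le N-\kappa\}\Big).\tag{11}$$

**The loss per low buyer.** A low buyer of group $\ell$ that is accepted in amount $x$ contributes

$$x\,\mathbb 1\{D_\ell\ge N\}+(1-x)\,\mathbb 1\{D_\ell\le N-\kappa\}$$

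to (11). Let $\tau$ be the number of slots of its group that arrive before it, and let $D'$ be the number of high buyers among them. Then $\tau$ is uniform on $\{0,\dots,2N\}$. By Chebyshev's inequality, the event

$$E=\{\tau\le N,\ |D'-\tau/2|\le\sqrt N\}$$

has probability at least $\frac12\cdot\frac34$.

Condition on the arrival order, the algorithm's randomness, and the contents of all earlier slots. This determines $x$ and whether $E$ occurs. The later slots remain independent and fair, and on $E$ at least $N$ of them belong to group $\ell$. So on $E$, by (9) and symmetry, each of the events $\{D_\ell\ge N\}$ and $\{D_\ell\le N-\kappa\}$ has conditional probability at least $c_0$. The buyer's expected contribution is therefore at least $3c_0/8$.

Summing over all low buyers gives $\mathbb E[R_n^*-R_n]\ge3c_0k\kappa/8$. Some fixed filling of the slots has at least this expected loss. Since $\kappa\ge\sqrt N/2$ and $R_n^*\le6kN$, its relative loss is at least $c_0/(32\sqrt N)$. The theorem follows from $N\le N_0+2B/\sqrt m$. ∎

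The bound also holds with non-negative rewards if columns may have mixed signs. Replace $u_\ell$ by $(H_\ell/2,-H_\ell/2,0)$, and give sellers, low buyers and high buyers the rewards $0$, $1$ and $2$. Then (10), and everything after it, is unchanged.
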